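# The Phase Transition of Negative-Order Rényi Common Information for Doubly Symmetric Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Rényi common information of every order $\alpha\in[-\infty,0)$ for the doubly symmetric binary source with any crossover probability $\epsilon\in(0,1/2)$. It equals Wyner's common information $C_{\mathsf W}$ if and only if $\epsilon\ge\epsilon_c(\alpha)$, where $\epsilon_c(\alpha)$ is the unique root of an elementary equation. Below this value it is strictly larger and is given by two explicit equations. This proves the phase transition conjectured by Yu and locates it for each negative order. We also show that the two phases differ at second order. For $\epsilon\ge\epsilon_c(\alpha)$, we identify the limit of the optimal divergence with $nC_{\mathsf W}+L\sqrt n$ nats of common randomness as the value of a Gaussian variational problem. For $\epsilon<\epsilon_c(\alpha)$, there is no $\sqrt n$ term and the correction is $O(\log n)$. The main tools are a curvature lemma for relaxed Wyner's common information and a martingale decomposition of the Hamming distance between independent binary vectors.

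## I. Introduction

Two terminals share a uniform random message and wish to produce $n$ copies of a pair of correlated sources without communicating. Wyner [1] found the least message rate at which the normalized relative entropy between the output and the target can vanish. Yu and Tan [2] replaced the relative entropy by the Rényi divergence of order $\alpha$, and called the resulting rate the Rényi common information. They showed in [3] that the order $+\infty$ gives the exact common information of Kumar, Li, and El Gamal [4]. For the doubly symmetric binary source (DSBS), Yu [5] completed the evaluation of all orders in $[0,\infty]$. More recently, he determined the order $+\infty$ for all finite sources [6].

Negative orders penalize a code for giving too little probability to pairs of sequences, including atypical ones. For these orders, [5] bounds the Rényi common information below by Wyner's common information and above by a single-letter expression. For the DSBS with crossover probability $\epsilon$, [5, Theorem 2] shows that the bounds meet under a sufficient condition, which was checked numerically for $\epsilon\ge0.0551\ldots$. Yu conjectured that at order $-\infty$ the equality with Wyner's common information fails below this value. His Conjecture 1 states that it fails for all sufficiently negative orders when $\epsilon$ is sufficiently small.

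### A. Our Contributions

Theorem 1 gives the complete phase diagram of the DSBS for negative orders. It replaces the sufficient condition of [5] by an explicit necessary and sufficient one, and it gives the value in both phases. Both conjectures follow, and the transition turns out to occur at every negative order.

Theorem 2 concerns the second-order term. When the rate equals Wyner's common information, we find the exact limit of the optimal divergence on the $\sqrt n$ scale. When the rate is larger, we show that the divergence passes from unbounded to vanishing within a window of $O(\log n)$ nats.

We use Yu's formula for the relaxed Wyner common information [5], [7]. The first-order converse combines a change of measure, as for Rényi resolvability [9], with the chain rule of Sula and Gastpar [8]. From [5] we take the idea of reserving part of the codebook for atypical pairs, as well as a time-sharing estimate. The main new steps are Lemmas 1 and 2 and the sharp analysis of the code.

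### B. Notations

Logarithms are natural, and $\bar r:=1-r$. The binary entropy and relative entropy are $H(r)$ and $D(r\|\epsilon)$. Put
$$\psi(t):=\log2-H\Big(\frac{1-t}2\Big),\qquad \chi(t):=-\tfrac12\log(1-t^2),$$
so that $\psi'=\operatorname{artanh}$ and $\chi(t)=t\psi'(t)-\psi(t)$. The density of $\mathcal N(0,v^2)$ is $\phi_v$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $f\asymp g$ if $f/g\in[c,C]$.

The source $\mathrm{DSBS}(r)$ is a pair of uniform bits that differ with probability $r$. For $r\in[0,1/2]$, its Wyner common information is [1]
$$C_{\mathsf W}(r)=\log 2+H(r)-2H\Big(\frac{1-\sqrt{1-2r}}2\Big)=\bar r\,\psi(\tau(r)),\qquad \tau(r):=\frac{\sqrt{1-2r}}{\bar r}.$$

### C. Problem Formulation

Throughout, $\pi=\mathrm{DSBS}(\epsilon)$ with $\epsilon\in(0,1/2)$, $C_{\mathsf W}:=C_{\mathsf W}(\epsilon)$, and
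$$\alpha\in[-\infty,0),\qquad s:=-\alpha\in(0,\infty],\qquad \theta:=1-1/\alpha\in[1,\infty).$$
For a probability mass function or density $Q$ and a nonnegative function $P$, let
$$D_{1+s}(Q\|P):=\log\|Q^\theta/P\|_s,$$
where $\|g\|_s=(\int g^s)^{1/s}$ under counting or Lebesgue measure, and $\|g\|_\infty$ is the essential supremum. This is the usual Rényi divergence when $P$ is normalized. By Hölder's inequality and its equality case, $e^{D_{1+s}(Q\|P)}$ is the best constant in
$$\Big(\int Q\,g^{1/\theta}\Big)^\theta\le e^{D_{1+s}(Q\|P)}\int Pg,\qquad g\ge0.\tag{1}$$

A code of size $M$ generates $P=\frac1M\sum_{j=1}^MP_{X^n|j}\otimes P_{Y^n|j}$. By skew symmetry, $D_\alpha(P\|\pi^{\otimes n})=-\theta^{-1}D_{1+s}(\pi^{\otimes n}\|P)$. We therefore define
$$\Delta_n(M):=\inf D_{1+s}(\pi^{\otimes n}\|P),$$
where the infimum is over codes of size $M$. The unnormalized and normalized Rényi common informations are
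$$T_\alpha:=\inf\{R:\Delta_n(\lceil e^{nR}\rceil)\to0\},\qquad \widetilde T_\alpha:=\inf\{R:\tfrac1n\Delta_n(\lceil e^{nR}\rceil)\to0\}.$$
Clearly $\widetilde T_\alpha\le T_\alpha$.

## II. Main Results

Set
$$\rho:=\sqrt{1-2\epsilon},\quad a:=\frac{1-\rho}2,\quad \sigma:=\sqrt{\epsilon\bar\epsilon},\quad \lambda:=\log\frac{\bar\epsilon}\epsilon,\quad \kappa:=\frac1\rho\log\frac{\bar a}{a}.$$
Since $a<\epsilon$, we have $C_{\mathsf W}'(\epsilon)=\lambda-\kappa<0$. Define
$$\theta_c=\theta_c(\epsilon):=\frac{\bar\epsilon}{\epsilon}\Big(1-\frac\lambda\kappa\Big)^2,\qquad K(r,t):=\log2-H(r)+\bar r\psi(t)-2\psi(\bar rt).$$

**Theorem 1 (Phase Diagram).** *For $\epsilon\in(0,1/2)$ and $\alpha\in[-\infty,0)$, the following hold.*

1. *There is $\epsilon_0\in(0,1/2)$ such that $\theta_c<1$ on $(\epsilon_0,1/2)$ and $\theta_c$ is a decreasing bijection from $(0,\epsilon_0]$ onto $[1,\infty)$. Hence $\theta_c(\epsilon)=\theta$ has a unique root $\epsilon_c(\alpha)$.*

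2. *If $\epsilon\ge\epsilon_c(\alpha)$, that is, $\theta\ge\theta_c$, then $\widetilde T_\alpha=T_\alpha=C_{\mathsf W}$.*

3. *If $\epsilon<\epsilon_c(\alpha)$, then the system*
$$K(r,t)=\theta D(r\|\epsilon),\qquad \frac{2\chi(t)\operatorname{artanh}(\bar rt)}{\operatorname{artanh}t}+(\theta-1)\log\frac{\bar r}r=\theta\lambda\tag{2}$$
*has exactly one solution with $0<r<\epsilon$ and $0<t<\tau(r)$. For this solution,*
$$\widetilde T_\alpha=T_\alpha=\bar r\psi(t)>C_{\mathsf W}.$$

4. *For fixed $\epsilon<\epsilon_0$, we have $T_\alpha-C_{\mathsf W}\asymp(\theta_c-\theta)^2$ as $\theta\uparrow\theta_c$.*

Numerically, $\epsilon_0=\epsilon_c(-\infty)\approx0.0551047$, in agreement with the value observed in [5]. The proofs do not use this approximation.

To state the second-order result, define for a probability measure $\nu$ on $\mathbb R$ and $L\in\mathbb R$
$$f_{\nu,L}(z):=\int\phi_\epsilon(z-u)\,\mathbf 1\{\lambda z\le L+\kappa u\}\,\nu(du),\qquad \Delta^*(L):=\inf_\nu D_{1+s}(\phi_\sigma\|f_{\nu,L}).$$
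Call $L$ *admissible* if $\theta>\theta_c$, or if $\theta=\theta_c$ and $L>0$.

**Theorem 2 (Second-Order Asymptotics).** *For $\epsilon\in(0,1/2)$ and $\alpha\in[-\infty,0)$, the following hold.*

1. *If $\log M_n=nC_{\mathsf W}+L\sqrt n+o(\sqrt n)$, then*
$$\lim_{n\to\infty}\Delta_n(M_n)=\Delta^*(L).$$
*The function $\Delta^*:\mathbb R\to(0,\infty]$ is continuous and nonincreasing, and it is finite exactly at the admissible $L$. If $\theta\ge\theta_c$, it tends to $\infty$ as $L\to-\infty$ and to $0$ as $L\to\infty$.*

2. *If $\theta<\theta_c$, there are $c,C>0$ such that $\Delta_n(M)\ge c\,(nT_\alpha-\log M)$ for all $n$ and $M$, while $\Delta_n(M_n)\to0$ whenever $\log M_n\ge nT_\alpha+C\log n$.*

Let $M^*(n,\delta):=\min\{M:\Delta_n(M)\le\delta\}$.

**Corollary 1.** *If $\epsilon\ge\epsilon_c(\alpha)$, then for all but countably many $\delta>0$ the equation $\Delta^*(L)=\delta$ has a unique root $L_\delta$, and*
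$$\log M^*(n,\delta)=nC_{\mathsf W}+L_\delta\sqrt n+o(\sqrt n).$$
*If $\epsilon<\epsilon_c(\alpha)$, then $\log M^*(n,\delta)=nT_\alpha+O(\log n)$ for every $\delta>0$.*

The proofs use the following known result. It is [5, Proposition 1], derived from [7], written in nats with $q=(1-t)/2$.

**Proposition 1 (Relaxed Wyner's Common Information [5], [7]).** *Let $(X,Y)\sim\mathrm{DSBS}(r)$ with $r\in[0,1/2]$, and let $0\le t\le\tau(r)$. The minimum of $I(XY;W)$ subject to $I(X;Y|W)\le K(r,t)$ is $\bar r\psi(t)$.*

For $r\in[0,1]$ and $R\ge0$, define
$$\Phi(r,R):=\min\{K(r,t):t\in[0,1],\ \bar r\psi(t)\le R\},$$
$$F(r,R):=\Phi(r,R)-\theta D(r\|\epsilon),\qquad E(R):=\max_{r\in[0,1]}F(r,R).$$
Along the way we obtain the optimal divergence at every positive rate.

**Proposition 2.** *For all $n$ and $M$, $\Delta_n(M)\ge nE(\frac1n\log M)$. For fixed $R>0$, $\Delta_n(\lceil e^{nR}\rceil)=nE(R)+O(\log n)$.*

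## III. Discussion

The formula for $\theta_c$ has a simple informal explanation. Let the terminals draw independent points from Hamming spheres around a common codeword, with mean distance $n\epsilon+u\sqrt n$. The distance then has standard deviation about $\epsilon\sqrt n$. With $nC_{\mathsf W}+L\sqrt n$ nats, the codebook covers the pairs at distance $n\epsilon+z\sqrt n$ only if $\lambda z\le L+\kappa u$.

A very negative $z$ therefore needs a fluctuation of about $(1-\lambda/\kappa)|z|$, whose density is roughly $\phi_\sigma(z)^{\theta_c}$. The divergence tolerates a density of roughly $\phi_\sigma(z)^\theta$. This suggests a threshold at $\theta=\theta_c$. Lemma 1 shows that distances far from $n\epsilon$ do not cause an earlier transition, and Lemma 2 shows that other codes do no better than spheres on this scale.

As $\epsilon\downarrow0$, we have $\kappa-\lambda\to\log2$, so $\theta_c\sim(\log2)^2/(\epsilon\log^2\epsilon)$. Thus $\epsilon_c(\alpha)\sim|\alpha|(\log2/\log|\alpha|)^2$ as $\alpha\uparrow0$.

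We do not have a closed form for $\Delta^*$, and we do not determine the coefficient of $\log n$ when $\epsilon<\epsilon_c(\alpha)$.

## IV. Proof of Theorem 1

### A. Preliminaries

For $r\in[0,1/2)$ and $t\in(0,1)$, write
$$m=\bar rt,\qquad x=\operatorname{artanh}m,\qquad y=\operatorname{artanh}t,\qquad k=\chi(t)/y.$$
Then $x\le y$ and $\partial_tK=\bar r(y-2x)$. Since $\tanh2x=2m/(1+m^2)$,
$$t\le\tau(r)\iff m^2\le1-2r\iff y\le2x,\tag{3}$$
and the three equalities hold together. At $t=\tau(r)$ we have $K=0$ and $\cosh y=\bar r/r$. Hence $\Phi(r,R)=0$ for $R\ge C_{\mathsf W}(r)$. For $0<R<C_{\mathsf W}(r)$, we have $\Phi(r,R)=K(r,t)>0$ with $\bar r\psi(t)=R$, and
$$-\partial_R\Phi=\frac{2x-y}y\in(0,1].\tag{4}$$

Inverting Proposition 1 gives, for $(X,Y)\sim\mathrm{DSBS}(r)$ with $r\le1/2$,
$$\Phi(r,R)=\min\{I(X;Y|W):I(XY;W)\le R\}.\tag{5}$$
By time sharing, $\Phi(r,\cdot)$ is convex.

For $r\ge1/2$, $K$ is nondecreasing in $t$. So $\Phi(r,R)=\log2-H(r)$, and
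$$F(r,R)\le\log2+r\log\epsilon+\bar r\log\bar\epsilon\le\tfrac12\log(4\epsilon\bar\epsilon)<0\qquad(r\ge1/2).\tag{6}$$

It follows that $F$ is continuous and that $E$ is nonincreasing and $1$-Lipschitz. Also $E(R)\ge\Phi(\epsilon,R)\ge0$ and $E(\log2)=0$. Define
$$\Gamma:=\min\{R:E(R)=0\}\in[C_{\mathsf W},\log2].$$

### B. Converse

Consider a code of size $M$ with finite divergence, and let $Q=\mathrm{DSBS}(r)^{\otimes n}$ with $r\le1/2$. Jensen's inequality gives
$$D_{1+s}(\pi^{\otimes n}\|P)\ge D(Q\|P)-n\theta D(r\|\epsilon).$$
Draw $(X^n,Y^n)\sim Q$, and draw $W$ from the code's posterior law of the message given $(X^n,Y^n)$. Since the code is a product distribution given the message,
$$D(Q\|P)=D(Q_{WX^nY^n}\|P_{WX^nY^n})\ge I_Q(X^n;Y^n|W).$$

Let $W_i=(W,X^{i-1},Y^{i-1})$. The chain rule and the fact that conditioning reduces entropy give
$$I_Q(X^n;Y^n|W)\ge\sum_iI_Q(X_i;Y_i|W_i),\qquad \sum_iI_Q(X_iY_i;W_i)=I_Q(X^nY^n;W)\le\log M.$$
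By (5) and convexity, $D(Q\|P)\ge n\Phi(r,\frac1n\log M)$. Together with (6), this proves the first claim of Proposition 2. Hence $\widetilde T_\alpha\ge\Gamma$.

The bound $T_\alpha\le\Gamma$ is contained in [5, Theorem 1 and Proposition 2]. We also obtain it in sharper form in Sections V-D and V-E. It remains to evaluate $\Gamma$.

### C. The Phase Boundary

For $R\in(0,\log2]$, let $r_R\in[0,1/2)$ solve $C_{\mathsf W}(r_R)=R$. Primes on $\Phi$ and $F$ denote derivatives in $r$, taken from the left at $r_R$. The next lemma and Statement 1 of Theorem 1 are proved in Appendix A.

**Lemma 1 (Curvature).** *Fix $R\in(0,\log2)$. On $(0,r_R]$, the function $\Phi(\cdot,R)$ is smooth and*
$$\Phi'=\log(r/\bar r)+2xk.\tag{7}$$
*Moreover, $\Phi'(r_R)=0$. The function $\Theta(r):=r\bar r\,\Phi''(r)$ satisfies $\Theta(r_R)=\theta_c(r_R)$, and $\Theta'(r)>0$ whenever $\Theta(r)\ge1$.*

Since $r\bar rF''=\Theta-\theta$ and $\theta\ge1$, the lemma gives a point $r_1\in[0,r_R]$ such that
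$$F'\text{ is strictly decreasing on }(0,r_1)\text{ and strictly increasing on }(r_1,r_R).\tag{8}$$

Take $R=C_{\mathsf W}$. Then $r_R=\epsilon$, $F(\epsilon)=F'(\epsilon)=0$, and $\epsilon\bar\epsilon F''(\epsilon)=\theta_c-\theta$.

If $\theta<\theta_c$, then $F>0$ just to the left of $\epsilon$. So $\Gamma>C_{\mathsf W}$.

If $\theta\ge\theta_c$, the lemma forces $\Theta<\theta$ on $(0,\epsilon)$. Then $F$ is strictly concave there, so $F<0$ on $[0,\epsilon)$. On $(\epsilon,1/2]$ we have $F=-\theta D(r\|\epsilon)$, and (6) covers the rest. Thus $\Gamma=C_{\mathsf W}$, which is Statement 2. Taylor's theorem and compactness also give, with $v:=\epsilon-r$,
$$F(r,C_{\mathsf W})\le-cv^2\ \text{ on }[0,1]\ \text{ if }\theta>\theta_c,\qquad F(r,C_{\mathsf W})\asymp-v^3\ \text{ on }[0,\epsilon)\ \text{ if }\theta=\theta_c.\tag{9}$$
The second estimate uses $\epsilon\bar\epsilon F'''(\epsilon)=\Theta'(\epsilon)>0$.

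### D. The Value for $\theta<\theta_c$

By (7), the system (2) says that $F(r,R)=F'(r,R)=0$ at $R=\bar r\psi(t)$.

*Existence.* For each $R\in(C_{\mathsf W},\Gamma)$, some $r<r_R$ has $F(r,R)>0$. Letting $R\uparrow\Gamma$ gives a point $r^*\le r_\Gamma<\epsilon$ with $F(r^*,\Gamma)=0$. Since $F(r_\Gamma,\Gamma)<0$, we have $r^*<r_\Gamma$. In particular, $\Gamma<\log2$.

We next exclude $r^*=0$. Let $y>0$ satisfy $\cosh y=\bar\epsilon/\epsilon$, and put $q=1/(1+e^{2y})$. Then $\log2-C_{\mathsf W}=\epsilon\log2+\bar\epsilon H(q)$. Appendix A shows that $\theta_c\ge1$ forces $\cosh y>e^{9/4}$, so $y>5/2$. Using $H(q)\le(1+2y)e^{-2y}$, we obtain
$$\frac{H(q)}\epsilon\le\tfrac12(1+2y)e^{-y}(1+e^{-y})^2<0.3<1-\log2.$$
Therefore
$$F(0,\Gamma)=\log2-\Gamma+\theta\log\bar\epsilon<\log2-C_{\mathsf W}-\epsilon<0.$$
So $r^*$ is an interior maximizer of $F(\cdot,\Gamma)$, and it yields a solution of (2).

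*Uniqueness.* Let $(r,t)$ be any solution in the stated domain, and put $R=\bar r\psi(t)$. Then $r<r_R$. Note that $F'(r_R)$ has the sign of $\epsilon-r_R$.

If $r_R\ge\epsilon$, then (8) gives $F'<0$ on $(r,r_R)$. This implies $F(\epsilon,R)<0$, which is impossible. Hence $r_R<\epsilon$ and $F(r_R,R)<0$.

By (8) we must then have $r<r_1$. So $F$ increases up to $r$, then decreases, and possibly increases again to a negative value at $r_R$. Thus $r$ is the only zero of $F(\cdot,R)$ in $[0,r_R]$, and $E(R)=0$. By (4), $E$ is positive to the left of $R$. So $R=\Gamma$ and $r=r^*$, which proves Statement 3.

### E. The Order of the Transition

At $t=\tau(r)$, the function $2x-y$ vanishes and has $t$-derivative $-\bar r(1-2r)/r^2\ne0$. So (4) gives
$$-\partial_R\Phi\asymp C_{\mathsf W}(r)-R$$
for $(r,R)$ near $(\epsilon,C_{\mathsf W})$ with $R<C_{\mathsf W}(r)$. Also $C_{\mathsf W}(r)-C_{\mathsf W}\sim(\kappa-\lambda)v$. Integrating in $R$, we obtain for small $\gamma>0$
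$$\Phi(r,C_{\mathsf W})-\Phi(r,C_{\mathsf W}+\gamma)\asymp v\min\{v,\gamma\}\qquad\text{for small }v>0,\tag{10}$$
$$\Phi(r,C_{\mathsf W}-\gamma)-\Phi(r,C_{\mathsf W})\le C\gamma(|v|+\gamma)\qquad\text{for all }r.\tag{11}$$
When $|v|$ is not small, (11) follows from the Lipschitz bound.

Now let $\vartheta=\theta_c-\theta>0$ be small, and let $F_c$ denote $F$ with $\theta_c$ in place of $\theta$. Then
$$F(r,C_{\mathsf W}+\gamma)=\vartheta D(r\|\epsilon)+F_c(r,C_{\mathsf W})-\big[\Phi(r,C_{\mathsf W})-\Phi(r,C_{\mathsf W}+\gamma)\big].$$
Here $D(r\|\epsilon)\asymp v^2$. If the right side is positive, then (9) forces $0<v\le C\vartheta$, and then (10) forces $\gamma\le C\vartheta^2$. Conversely, it is positive at $v=c\vartheta$ and $\gamma=c'\vartheta^2$ if first $c$ and then $c'$ are chosen small. This proves Statement 4. ∎

## V. Proof of Theorem 2

Write $L_n:=(\log M_n-nC_{\mathsf W})/\sqrt n$, and let $N'\sim\mathcal N(0,\epsilon^2)$ be independent of all other variables.

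### A. The Gaussian Problem

Monotonicity of $\Delta^*$ is immediate. Put $u_*(z):=\max\{z,(\lambda z-L)/\kappa\}$. As $z\to-\infty$,
$$\frac{(u_*(z)-z)^2}{2\epsilon^2}=\frac{\theta_cz^2}{2\sigma^2}-\frac{\kappa-\lambda}{\kappa^2\epsilon^2}L|z|+O(1).\tag{12}$$

*Admissible $L$.* Let $I_z:=[u_*(z),\,u_*(z)+(1+|z|)^{-1}]$. Note that $u_*(z)=z$ for large positive $z$. Together with (12), this shows that every $z$ and every $u\in I_z$ satisfy
$$\lambda z\le L+\kappa u,\qquad |u|\le C(1+|z|),\qquad \phi_\epsilon(z-u)\ge ce^{c|z|}\phi_\sigma(z)^\theta.\tag{13}$$
The standard Cauchy law $\nu_0$ gives $I_z$ mass at least $c(1+|z|)^{-3}$. Hence $\phi_\sigma^\theta/f_{\nu_0,L}\le Ce^{-c|z|}$, and $\Delta^*(L)<\infty$.

Suppose $\theta\ge\theta_c$, and take $\nu=(1-\eta)\mathcal N(0,\sigma^2-\epsilon^2)+\eta\nu_0$ with $\eta\in(0,1)$. As $L\to\infty$, we have $f_{\nu,L}\ge(1-\eta)\phi_\sigma-o(1)$ uniformly on compact sets. The Cauchy part controls the tails uniformly in $L\ge1$. Letting $\eta\downarrow0$ shows that $\Delta^*(L)\to0$.

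*Inadmissible $L$.* For very negative $z$, the integrand of $f_{\nu,L}(z)$ is at most $\phi_\epsilon(u_*(z)-z)$. By (12), this is $O(\phi_\sigma(z)^\theta)$. For each fixed $u$, the integrand is $o(\phi_\sigma(z)^\theta)$, because $\theta/\sigma^2\le\theta_c/\sigma^2<1/\epsilon^2$. By dominated convergence, $\phi_\sigma^\theta/f_{\nu,L}\to\infty$ as $z\to-\infty$, for every $\nu$. Thus $\Delta^*(L)=\infty$.

*Lower bounds.* If $D_{1+s}(\phi_\sigma\|f_{\nu,L})\le\delta$, then (1) gives
$$\int_{-\infty}^0f_{\nu,L}\ge2^{-\theta}e^{-\delta},\qquad \int f_{\nu,L}=\int\mathbb P\{\lambda N'\le L+(\kappa-\lambda)u\}\,\nu(du)\ge e^{-\delta}.$$
The first integral is at most $\mathbb P\{N'\le L/\kappa\}$, so $\Delta^*(L)\to\infty$ as $L\to-\infty$. If $\delta\to0$ with $L$ fixed, the second inequality forces the mass of $\nu$ to escape to $+\infty$. This contradicts the first. Hence $\Delta^*(L)>0$.

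### B. Converse for Statement 1

Let $Z:=(d(X^n,Y^n)-n\epsilon)/\sqrt n$, where $d$ is the Hamming distance. The following lemma is proved in Appendix B.

**Lemma 2 (Decomposition of the Distance).** *Let $X^n$ and $Y^n$ be independent binary vectors with arbitrary marginal laws and joint law $\mu$. Put*
$$U:=-\frac{\log\mu(X^n,Y^n)+2nH(a)}{\kappa\sqrt n}.$$
*Then $Z=U+G+N+V$, where $G\ge0$ and the following hold uniformly in $\mu$.*

1. *$\mathbb EN^2+\mathbb EV^2\le C$, and $\mathbb E[V^2\mathbf 1\{G\le\Lambda\}]\le C\Lambda/\sqrt n$ for all $\Lambda>0$.*
2. *$\mathbb E\varphi(U,G,N)-\mathbb E\varphi(U,G,N')\to0$ as $n\to\infty$, for every continuous $\varphi$ on $\mathbb R\times[0,\infty)\times\mathbb R$ that vanishes at infinity.*

We show that
$$\limsup L_n\le L\ \Longrightarrow\ \liminf\Delta_n(M_n)\ge\Delta^*(L).\tag{14}$$
Take codes $P_n$ along a subsequence whose divergences tend to a finite limit $D_*$. Let $\mathcal S_n:=\{P_n\le n\pi^{\otimes n}\}$, so that $\pi^{\otimes n}(\mathcal S_n)\ge1-1/n$.

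Apply Lemma 2 conditionally on the message. On $\mathcal S_n$, each component $\mu$ of the code satisfies $\mu\le nM_n\pi^{\otimes n}$. Since $\log\pi^{\otimes n}=-n\log2-nH(\epsilon)-\lambda\sqrt nZ$, this gives
$$\lambda Z\le L+o(1)+\kappa U\le L+o(1)+\kappa(U+G)\qquad\text{on }\mathcal S_n,\tag{15}$$
where the $o(1)$ term is deterministic.

Pass to a further subsequence on which the law of $(U,G)$ converges vaguely to a sub-probability measure $\varrho$. By Lemma 2, the law of $(U,G,N)$ converges vaguely to $\varrho\otimes\mathcal N(0,\epsilon^2)$. Let $\nu$ be any probability measure that is at least the image of $\varrho$ under addition of the two coordinates. We claim that for continuous, compactly supported $g\ge0$,
$$\limsup\mathbb E_{P_n}[g(Z)\mathbf 1_{\mathcal S_n}]\le\int gf_{\nu,L}.\tag{16}$$

Restricting to $|N|,|V|\le\Lambda$ changes the expectation by $O(\Lambda^{-2})$. Where the restricted integrand is nonzero, $U+G$ is bounded, and $U$ is bounded below by (15). Since $G\ge0$, the triple $(U,G,N)$ then lies in a fixed compact set $\mathcal K$. On this event, $V\to0$ in probability. So for each $\delta>0$, the restricted expectation is at most
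$$\mathbb E\big[g(U+G+N)\,\mathbf 1\{\lambda(U+G+N)\le L+\delta+\kappa(U+G)\}\,\mathbf 1_{\mathcal K}\big]+o(1).$$
This integrand is upper semicontinuous with compact support, so the limit superior is at most $\int gf_{\nu,L+\delta}$. Letting $\delta\downarrow0$ and $\Lambda\to\infty$ proves (16).

Apply (1) to $g(Z)\mathbf 1_{\mathcal S_n}$. By (16) and the central limit theorem under $\pi^{\otimes n}$,
$$\Big(\int\phi_\sigma g^{1/\theta}\Big)^\theta\le e^{D_*}\int gf_{\nu,L}.$$
By approximation and monotone convergence, this holds for all measurable $g\ge0$. Since the constant in (1) is optimal, $D_*\ge D_{1+s}(\phi_\sigma\|f_{\nu,L})$. This proves (14).

### C. The Code

Each message consists of a center in $\{0,1\}^n$ and an index $\ell\in\{0,\dots,n\}$. The terminals output independent uniform points of the Hamming spheres of radii $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$ around the center.

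A given pair at distance $d$ can be produced with index $\ell$ from
$$J_\ell(d)=\binom d{\lfloor d/2\rfloor}\binom{n-d}{(\ell-d)/2}$$
centers, where $J_\ell(d)=0$ unless $\ell-d$ is even and nonnegative. The laws of the distance under index $\ell$ and under the target are
$$h_\ell(d)=\frac{\binom ndJ_\ell(d)}{\binom n{\lceil\ell/2\rceil}\binom n{\lfloor\ell/2\rfloor}},\qquad b(d)=\binom nd\epsilon^d\bar\epsilon^{\,n-d}.$$

Draw $M$ messages independently, each with a uniform center and an independent index from a law $(w_\ell)$ with all $w_\ell\ge n^{-2}$. Call $(\ell,d)$ *covered* if $MJ_\ell(d)\ge n^42^n$. In that case, the number of messages of index $\ell$ that can produce a given pair at distance $d$ is binomial with mean at least $n^2$. By Chernoff's bound, it falls below $1-n^{-1/4}$ times its mean with probability at most $e^{-n^{3/2}/2}$.

For large $n$, a union bound over the $(n+1)4^n$ cases gives a code such that every pair at distance $d$ satisfies
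$$2^n\binom ndP(x^n,y^n)\ge(1-n^{-1/4})\,p(d),\qquad p(d):=\sum_{\ell:\,(\ell,d)\text{ covered}}w_\ell h_\ell(d).$$
Consequently,
$$\Delta_n(M)\le\log\|b^\theta/p\|_s+o(1).\tag{17}$$

*Coarse estimate.* Let $r=d/n$, $t\in[0,1]$, and $\ell=d+2\lfloor(n-d)(1-t)/2\rfloor$. Uniformly in $d$ and $t$,
$$\log\frac{2^n}{J_\ell(d)}=n\bar r\psi(t)+O(\log n),\qquad \log h_\ell(d)=-nK(r,t)+O(\log n).$$
Also $b(d)\le e^{-nD(r\|\epsilon)}$. So there is an absolute constant $C_0$ such that
$$\frac{b(d)^\theta}{p(d)}\le n^{C_0}e^{nF(r,R')},\qquad R':=\frac{\log M-C_0\log n}n,\tag{18}$$
whenever $R'\ge0$. Since $E$ is Lipschitz, (17) and (18) complete the proof of Proposition 2.

*Fine estimate.* Put $z=(d-n\epsilon)/\sqrt n$ and $u_\ell=\rho(\ell-2na)/\sqrt n$. Under $h_\ell$, the overlap $(\ell-d)/2$ is hypergeometric, with variance asymptotic to $n\epsilon^2/4$ when $\ell\sim2na$. Uniformly for $|z|,|u_\ell|\le\log^3n$ with $\ell-d$ even, Stirling's formula gives
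$$\sqrt n\,b(d)\sim\phi_\sigma(z),\qquad \sqrt n\,h_\ell(d)\sim2\phi_\epsilon(z-u_\ell),\tag{19}$$
$$\log\frac{2^n}{J_\ell(d)}=nC_{\mathsf W}+\sqrt n(\lambda z-\kappa u_\ell)+O(\log^6n).$$
For large $n$, such a pair $(\ell,d)$ is therefore covered by a code of size $M_n$ if
$$\lambda z\le L_n-n^{-1/4}+\kappa u_\ell.\tag{20}$$

### D. Achievability for Statement 1

We show that
$$\liminf L_n\ge L\ \Longrightarrow\ \limsup\Delta_n(M_n)\le\Delta^*(L).\tag{21}$$
By Section V-A, we may assume that $L$ is admissible. Fix an admissible $L'<L$, a law $\nu$, and $\eta\in(0,1)$.

Let $w=(1-\eta)w^{(1)}+\eta w^{(0)}$, where $w^{(0)}_\ell\propto(1+u_\ell^2)^{-1}$. Then $w_\ell\ge c\eta n^{-1/2}(1+u_\ell^2)^{-1}\ge n^{-2}$ for large $n$. To define $w^{(1)}$, split the mass $\nu(du)$ at each $|u|\le\log n$ equally between the two smallest indices $\ell$ with
$$\kappa u_\ell\ge\kappa u+(L-L_n)^++n^{-1/4}.$$
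Place the remaining mass arbitrarily. We fix a large $\Lambda$ and bound (17) in three ranges.

*The range $|z|>\log^2n$.* For large $n$, we have $R'\ge C_{\mathsf W}+L'/\sqrt n$. If $\theta>\theta_c$, then (9) and (11) give
$$nF(r,R')\le-cz^2+C(|z|+1).$$
If $\theta=\theta_c$, then $L'>0$. In this case (9) and (10) give $nF\le-c|z|$ for small $v>0$, and (9) gives $nF\le-cn$ for the other $v>0$. For $v<0$, Pinsker's inequality and (6) give $nF\le-cz^2$. In every case $nF\le-c\log^2n$. By (18), this range contributes $o(1)$.

*The range $\Lambda<|z|\le\log^2n$.* Form $I_z$ with $L'$ in place of $L$. At least $c\sqrt n/(1+|z|)$ indices with the parity of $d$ have $u_\ell\in I_z$, and they are covered by (20). Hence (13) and (19) give
$$\sqrt n\,p(d)\ge c\eta\,e^{c|z|}\phi_\sigma(z)^\theta\qquad\text{for all }|z|\le\log^2n.\tag{22}$$
For finite $s$,
$$\Big(\frac{b^\theta}p\Big)^s\sim\frac1{\sqrt n}\Big(\frac{\phi_\sigma^\theta}{\sqrt n\,p}\Big)^s,$$
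so this range contributes at most $C\eta^{-s}e^{-c\Lambda}$ to $\sum_d(b^\theta/p)^s$. For $s=\infty$, the supremum over this range is at most $Ce^{-c\Lambda}/\eta$.

*The range $|z|\le\Lambda$.* Exactly one of the two indices assigned to $u$ has the parity of $d$. By (20), it is covered when $\lambda z\le L+\kappa u$. Thus (19) gives $\sqrt n\,p(d)\ge(1-\eta)f_{\nu,L}(z)-o(1)$ uniformly. Combining this with (22), for some $c'>0$,
$$\sqrt n\,p(d)\ge(1-o(1))\max\{(1-\eta)f_{\nu,L}(z),\,c'\}.$$
The function $f_{\nu,L}$ is bounded and left-continuous, with at most countably many jumps. So for finite $s$ the Riemann sums converge. For $s=\infty$, the supremum of $\phi_\sigma/f_{\nu,L}$ on $\mathbb R$ equals its essential supremum.

Combining the ranges and letting $\Lambda\to\infty$ gives
$$\limsup\Delta_n(M_n)\le D_{1+s}(\phi_\sigma\|f_{\nu,L})-\log(1-\eta).$$
This proves (21). Since $\Delta^*(L)\to0$ as $L\to\infty$, it also gives $T_\alpha\le C_{\mathsf W}$ when $\theta\ge\theta_c$.

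By (14) and (21), $\Delta_n(M_n)\to\Delta^*(L)$ for every sequence with $L_n\to L$. A diagonal argument then shows that $\Delta^*$ is continuous. Statement 1 is proved.

### E. Statement 2 and Corollary 1

Let $\theta<\theta_c$, and let $r^*$ be as in Section IV-D. By convexity and (4),
$$E(R)\ge F(r^*,R)\ge c(\Gamma-R),\qquad c=-\partial_R\Phi(r^*,\Gamma)>0.$$
Proposition 2 now gives the lower bound on $\Delta_n(M)$.

For the upper bound, suppose $\log M_n\ge n\Gamma+(C_0+C_1)\log n$. Use the code of Section V-D with $\nu=\mathcal N(0,\sigma^2-\epsilon^2)$, omitting the term $(L-L_n)^+$. Since $\Gamma>C_{\mathsf W}$, every pair in the range of (19) is covered. The analysis for $|z|\le\log^2n$ therefore applies with $u_*(z)=z$, and with $f_{\nu,L}$ replaced by $\nu*\phi_\epsilon=\phi_\sigma$.

For $|z|>\log^2n$, put $\gamma=C_1(\log n)/n$, so that $R'\ge\Gamma+\gamma$. If $r\ge r_\Gamma$, then $nF(r,R')\le-cz^2$. If $r<r_\Gamma$, we use time sharing as in [5, Claim 1]. Convexity and $\Phi(r,\Gamma+1)=0$ give
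$$\Phi(r,\Gamma+\gamma)\le(1-\gamma)\Phi(r,\Gamma)\le(1-\gamma)\theta D(r\|\epsilon).$$
Hence $nF(r,R')\le-C_1D(r_\Gamma\|\epsilon)\log n$. For large $C_1$, independent of $\eta$, (18) shows that this range contributes $o(1)$. So $\limsup\Delta_n(M_n)\le-\log(1-\eta)$ for every $\eta$. This gives $T_\alpha\le\Gamma$ and proves Statement 2.

The second part of Corollary 1 follows directly from Statement 2. For the first part, $\Delta^*$ takes every positive value. Being monotone, it takes at most countably many values more than once. For any other $\delta$, apply (14) with $L<L_\delta$ and (21) with $L>L_\delta$. ∎

## Appendix A. Proof of Lemma 1 and Statement 1 of Theorem 1

Write $\psi=\psi(t)$ and $\chi=\chi(t)=\log\cosh y$. Put $B_0:=e^\chi\psi^2/\chi^2$. We first show that
$$B_0<1\qquad\text{for }0<\chi\le9/4.\tag{23}$$
The derivative of $\sinh y\,(\cosh y)^{-1/3}$ is $\frac23(\cosh y)^{2/3}+\frac13(\cosh y)^{-4/3}$, which is at least $1$ by the AM–GM inequality. This gives Lazarević's inequality $y/\sinh y\le(\cosh y)^{-1/3}$. Hence
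$$\frac{d\psi}{d\chi}=\frac y{\sinh y\cosh y}\le e^{-4\chi/3}.$$
Integrating, and using $\sinh w<we^{w^2/6}$ for $w>0$, we obtain
$$\psi\le\tfrac32e^{-2\chi/3}\sinh\tfrac{2\chi}3<\chi e^{-2\chi/3+2\chi^2/27}\le\chi e^{-\chi/2}\qquad(\chi\le9/4).$$
This is (23).

Now fix $R$, and let $t=t(r)$ solve $\bar r\psi(t)=R$ on $(0,r_R]$. Since $k=t-\psi/y\in(0,t)$, differentiation in $r$ gives
$$t'=\frac\psi{\bar ry}>0,\qquad m'=-k,\qquad x'=-\frac k{1-m^2},\qquad k'=\frac{\psi^2}{\bar r(1-t^2)y^3}>0.$$
We have $\Phi=\log2-H(r)+R-2\psi(m)$, which yields (7). Differentiating again gives
$$\Theta=1+S(B-1),\qquad S:=\frac{2r\bar rk^2}{1-m^2},\qquad B:=\frac{2x}{\sinh2x}\cdot\frac{\sinh2y}{2y}\cdot\frac{\psi^2}{\chi^2}.$$

The factor $S$ is strictly increasing. Indeed,
$$(\log S)'=\frac{1-2r}{r\bar r}+\frac{2k'}k-\frac{2mk}{1-m^2},$$
and by (3),
$$\frac{2mk}{1-m^2}\le\frac{mt}r=\frac{m^2}{r\bar r}\le\frac{1-2r}{r\bar r}.$$

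Since $2x\ge y$ and $w/\sinh w$ is decreasing, we have $B\le B_0$, with equality at $r_R$. Suppose $\Theta\ge1$. Then $B\ge1$, so (23) gives $y>\chi>9/4$. Therefore
$$\frac d{dy}\log\Big(\frac{\sinh2y}{2y}\cdot\frac{\psi^2}{\chi^2}\Big)\ge2-\frac1y-\frac2\chi>0.$$
As $y'>0$ and $x'<0$, it follows that $B'>0$. Hence $\Theta'=S'(B-1)+SB'>0$.

At $r=r_R$, we have $y=2x$, $m^2=1-2r$, and $e^\chi=\bar r/r$. So $\Phi'=0$ by (7), and
$$\Theta(r_R)=1+\bar rk^2(B_0-1)=1+\frac{(m-\bar rk)^2}r-\bar rk^2=\frac{\bar r}r(1-mk)^2.\tag{24}$$
For crossover probability $r$, we have $\lambda=\chi$ and $\kappa=y/m$. Thus $mk=\lambda/\kappa$, and (24) equals $\theta_c(r)$. This proves Lemma 1.

Finally, let $r$ decrease from $1/2$ to $0$ with $t=\tau(r)$. Then $\bar rk^2$ increases, and $\chi$ increases from $0$ to $\infty$. By (23), $B_0<1$ up to $\chi=9/4$. Beyond that point $B_0$ increases strictly to $\infty$, since $\psi$ increases and $e^\chi/\chi^2$ increases to $\infty$. Statement 1 of Theorem 1 follows from the first expression in (24). ∎

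## Appendix B. Proof of Lemma 2

Take the alphabet to be $\{-1,1\}$, and let $\mathcal F_i$ be generated by $(X^i,Y^i)$. Put
$$A_i=\mathbb E[X_i|X^{i-1}],\quad B_i=\mathbb E[Y_i|Y^{i-1}],\quad \xi_i=X_i-A_i,\quad \zeta_i=Y_i-B_i.$$
Given $\mathcal F_{i-1}$, the variables $\xi_i$ and $\zeta_i$ are independent and centered.

*The decomposition.* We have
$$\log\mu(X_i|X^{i-1})=-\log2+\psi(A_i)+\xi_i\psi'(A_i),$$
where the last term is read as $0$ if $|A_i|=1$. The same holds for $Y_i$. Expanding $d(X^n,Y^n)=\sum_i(1-X_iY_i)/2$ gives $Z=U+G+N+V$, with
$$G=\frac1{\kappa\sqrt n}\sum_i\Omega(A_i,B_i),\qquad N=\sum_iN_i,\qquad N_i=-\frac{\xi_i\zeta_i}{2\sqrt n},$$
$$V=\frac1{\kappa\sqrt n}\sum_i\Big[\xi_i\big(\psi'(A_i)-\tfrac\kappa2B_i\big)+\zeta_i\big(\psi'(B_i)-\tfrac\kappa2A_i\big)\Big].$$
Here
$$\Omega(A,B):=\omega(A)+\omega(B)+\tfrac\kappa4(A-B)^2,\qquad \omega(A):=\psi(A)-\psi(\rho)-\tfrac\kappa4(A^2-\rho^2).$$

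Note that $\kappa/2=\psi'(\rho)/\rho$, and that $\psi'(A)/A$ has positive derivative on $(0,1)$. So $\omega\ge0$, its only zeros are $\pm\rho$, and $\omega''(\pm\rho)>0$. This is the convexity behind Wyner's evaluation of $C_{\mathsf W}$ [1]. By compactness,
$$\Omega(A,B)\ge c\,\operatorname{dist}\big((A,B),\{\pm(\rho,\rho)\}\big)^2\qquad\text{on }[-1,1]^2.\tag{25}$$

*Statement 1.* Both $N$ and $V$ are sums of martingale differences. The bracket in $V$ has conditional variance
$$(1-A_i^2)\big(\psi'(A_i)-\tfrac\kappa2B_i\big)^2+(1-B_i^2)\big(\psi'(B_i)-\tfrac\kappa2A_i\big)^2.$$
This is bounded on $[-1,1]^2$, and $|N_i|\le2/\sqrt n$. So the second moments are bounded.

The conditional variance also vanishes quadratically at $\pm(\rho,\rho)$, so by (25) it is at most $C\,\Omega(A_i,B_i)$. The partial sums of $G$ are predictable and nondecreasing. Keep only those increments of $V$ for which the corresponding partial sum is at most $\Lambda$. The resulting martingale equals $V$ on $\{G\le\Lambda\}$ and has second moment at most $C\Lambda/\sqrt n$.

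*Statement 2.* By the Stone–Weierstrass theorem, it suffices to treat $\varphi=\varphi_1(U)e^{-\beta G}\varphi_2(N)$, with $\beta>0$ and Schwartz functions $\varphi_1,\varphi_2$. By Fourier inversion and dominated convergence, it is then enough to prove, for fixed real $t_1,t_2$, that
$$\mathbb E\big[e^{\mathrm it_1U-\beta G}\big(e^{\mathrm it_2N}-e^{-t_2^2\epsilon^2/2}\big)\big]\to0\qquad\text{uniformly in }\mu.\tag{26}$$

Following McLeish [10], put $\Pi_i=\prod_{j\le i}(1+\mathrm it_2N_j)$. Then $|\Pi_i|\le e^{2t_2^2}$, and
$$e^{\mathrm it_2N}=\Pi_n\exp\Big(-\frac{t_2^2}2\sum_iN_i^2+O(n^{-1/2})\Big).$$
The sum $\sum_iN_i^2$ is within $O(n^{-1/2})$ in $L^2$ of $\frac1{4n}\sum_i(1-A_i^2)(1-B_i^2)$. By (25) and the Cauchy–Schwarz inequality, the latter is within $Cn^{-1/4}\sqrt G$ of $(1-\rho^2)^2/4=\epsilon^2$. Since $\sqrt Ge^{-\beta G}$ is bounded, (26) reduces to
$$\mathbb E\big[e^{\mathrm it_1U-\beta G}(\Pi_n-1)\big]\to0.\tag{27}$$

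The weight $e^{\mathrm it_1U-\beta G}$ is the product of a function of $X^n$ and a function of $Y^n$, each of modulus at most $1$, and the factor
$$\exp\Big(-\frac\beta{4\sqrt n}\sum_i(A_i-B_i)^2\Big)=\mathbb E_\varpi\Big[e^{\mathrm i\sum_i\varpi_iA_i}\,e^{-\mathrm i\sum_i\varpi_iB_i}\Big].$$
Here the $\varpi_i$ are independent centered Gaussians of variance $\beta/(2\sqrt n)$. So the weight is an average of products $f(X^n)g(Y^n)$ with $|f|,|g|\le1$.

For such a product, let $f_i=\mathbb E[f|X^i]$ and $g_i=\mathbb E[g|Y^i]$. By independence, $f_ig_i$ is an $(\mathcal F_i)$-martingale. Telescoping $f_ig_i\Pi_i$ gives
$$\mathbb E[fg(\Pi_n-1)]=\mathrm it_2\sum_i\mathbb E[\Pi_{i-1}f_ig_iN_i]=\mathrm it_2\sum_i\mathbb E\big[\Pi_{i-1}(f_i-f_{i-1})(g_i-g_{i-1})N_i\big].$$
The second equality holds because $X_i$ and $Y_i$ are independent given $\mathcal F_{i-1}$, and $\xi_i,\zeta_i$ are centered.

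Finally, $\sum_i\mathbb E|f_i-f_{i-1}|^2\le1$, and the same holds for $g$. By the Cauchy–Schwarz inequality, the last expression has modulus at most $2|t_2|e^{2t_2^2}/\sqrt n$. This proves (27). ∎
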